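\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\ov}{\overline}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\fin}{~\rule{2mm}{2mm}\par\medskip}

\begin{document}
\title{Asymptotic generalized extremes with an independent random index: a converse theorem from two marginal limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the size of a sample is random, the limit law of an extreme mixes the effect of the parent distribution with that of the size. The known converse theorems recover one of these two ingredients when the other is given. We recover both, for $m$-generalized order statistics with $m>-1$ and a sample size that is independent of them and tends to infinity in probability. Let two upper extremes of fixed ranks be normalized by the same constants, with $a_{n+1}/a_n\to1$ and $(b_{n+1}-b_n)/a_n\to0$. If their marginal distribution functions (df's) converge to two different df's, then the parent lies in a max-domain of attraction, the rescaled sample size converges weakly in $[0,\infty]$, and the upper extremes of all fixed ranks converge jointly. This gives necessary and sufficient conditions for the convergence, and all the limits. Parallel results are proved for two lower extremes and, from a joint limit, for a lower and an upper extreme. For arbitrary constants, two continuous marginal limits still force joint convergence. Examples show that one marginal limit, or two equal ones, do not force a domain of attraction.
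\end{abstract}

\noindent{\bf Keywords:} Weak convergence; Random sample size; Generalized order statistics; Domain of attraction.

\section{Introduction}
The generalized order statistics (GOS) of Kamps (1995) contain ordinary order statistics and several other models of ordered random variables (rv's). We work with the subclass of $m$-GOS. Fix $m>-1$, $k>0$ and an arbitrary df $F$. The $m$-GOS of size $n$ have the joint law of
$$X_{j:n}=F^{-1}\Big(1-\prod_{i=1}^{j}U_i^{1/\gamma_i}\Big),\qquad \gamma_i=k+(n-i)(m+1),\quad 1\le j\le n,$$
where the $U_i$ are independent and uniform on $(0,1)$ (see Cramer and Kamps, 2003). Ordinary order statistics correspond to $m=0$, $k=1$. Put
$$\ell=\frac{k}{m+1},\qquad R_j=\ell+j-1,\qquad \ov L=1-L=(1-F)^{m+1}.$$
Let $\Gamma_a$ be the gamma df with shape $a$ and unit scale, and let $\ov\Gamma_a=1-\Gamma_a$. For a fixed sample size, the $j$th largest $m$-GOS has the non-degenerate limit df's $\ov\Gamma_{R_j}(\kappa(x))$, where
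\begin{equation}\label{gev}
\kappa(x)=\Big(1+\xi\,\frac{x-\beta}{\alpha}\Big)_+^{-1/\xi},\qquad \alpha>0,\quad \beta,\xi\in\mathbb R,
\end{equation}
read as $e^{-(x-\beta)/\alpha}$ if $\xi=0$. See Nasri-Roudsari (1996), and Barakat et al. (2014) for the upper-upper (u-u), lower-lower (l-l) and lower-upper (l-u) pairs.

For a random sample size $\nu_n$, independent of the basic variables, the theory concerns three conditions:
\begin{enumerate}
\item[(i)] the normalized extremes of a sample of fixed size $n$ have a non-degenerate limit;
\item[(ii)] the df of $\nu_n/n$ converges weakly to a df $H$ with $H(0)=0$;
\item[(iii)] the normalized extremes of the sample of size $\nu_n$ converge to the law obtained from the limit in (i) by replacing $\kappa$ with $z\kappa$ and integrating against $dH(z)$.
\end{enumerate}
The direct theorem, (i)$+$(ii)$\Rightarrow$(iii), is classical; see Barndorff-Nielsen (1964), Galambos (1987, Chapter 6) and Silvestrov and Teugels (1998). The more recent limit theorems of Hashorva et al. (2021) and Buhai (2026) also start from a domain of attraction. The work closest to ours is Abd Elgawad et al. (2017). Following Barakat (1997), their Theorem 2.1 states that, for a (u-u) pair of $m$-GOS, any two of (i)--(iii) imply the third. In all the converse theorems known to us, the asymptotic behavior of either the parent or the sample size is part of the hypothesis.

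Our aim is to remove that hypothesis. Theorem 2.1 below assumes neither (i) nor (ii), nor joint convergence, nor any particular form of the limit. It requires only that two marginal df's converge to different df's and that consecutive normalizing constants are asymptotically equivalent. It yields versions of both (i) and (ii), with $n$ replaced by a scale $N_n$ that the proof constructs. Theorems 2.2 and 2.3 treat the (l-l) and (l-u) cases. Theorems 2.4 and 2.5 treat unrestricted constants and equal limits, and Corollary 2.1 contains the two-out-of-three theorem. We do not consider sample sizes that depend on the basic variables.

The idea that two order statistics can eliminate an unknown sample size appears in auction theory. Song (2004) identifies the parent from the conditional law of one order statistic given another. No conditional law is available in Theorem 2.1, and its place is taken by a uniqueness result for pairs of gamma mixtures (Lemma 2.2).

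We use two classical theorems (Resnick, 1987, Propositions 0.2, 0.3, 1.11 and 1.13).
\begin{enumerate}
\item \emph{Khinchin's theorem.} If df's $F_n(a_nx+b_n)$ and $F_n(a_n'x+b_n')$ converge weakly to non-degenerate df's $\Phi(x)$ and $\hat\Phi(x)$, then $a_n'/a_n\to A>0$, $(b_n'-b_n)/a_n\to B$ and $\hat\Phi(x)=\Phi(Ax+B)$. If $\hat\Phi=\Phi$, then $A=1$ and $B=0$.
\item \emph{Gnedenko's theorem.} A non-degenerate limit df of $L^N(a_N'x+b_N')$, $N\to\infty$, equals $e^{-\kappa}$ with $\kappa$ as in \eqref{gev}. If $\xi>0$, one may choose $b_N'=0$ and $a_N'\to\infty$, and the limit then has left endpoint $0$. If $\xi<0$, one may choose for $b_N'$ the finite right endpoint of $L$, and the limit then has right endpoint $0$.
\end{enumerate}
Weak convergence and convergence in probability are written $\wto$ and $\pto$. All df's are proper. Limits of rescaled sample sizes are taken in the compact space $[0,\infty]$.

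\section{Converse theorems for random extremes under $m$-GOS}
Throughout, $\nu_n$ is a positive integer-valued rv, independent of the $m$-GOS, and $\nu_n\pto\infty$. For constants $a_n,c_n>0$ and $b_n,d_n\in\mathbb R$, define
$$Z_{j,n}=\frac{X_{\nu_n-j+1:\nu_n}-b_n}{a_n},\qquad Z^*_{j,n}=\frac{d_n-X_{j:\nu_n}}{c_n},$$
with arbitrary values on $\{\nu_n<j\}$. Let $L^*(z)=1-L((-z)-)$ be the reflection of $L$, and put
$$p_n(x)=\ov L(a_nx+b_n),\qquad p_n^*(x)=1-L^*(c_nx-d_n).$$
Let $G_1$ have df $\Gamma_\ell$, and let $G_2,G_3,\dots$ arise from it by adding independent standard exponential rv's. Thus $G_j$ has df $\Gamma_{R_j}$. Let $(G_j^*)$ be an independent sequence of the same kind with $\ell=1$. Both sequences are independent of $\nu_n$ and of the limit variables $T$ below.

We write $\mathcal K$ for the class of functions $\kappa:\mathbb R\to[0,\infty]$ such that $e^{-\kappa}$ is a continuous df. For $\kappa\in\mathcal K$, the set $I_\kappa=\{0<\kappa<\infty\}$ is an open interval which $\kappa$ maps onto $(0,\infty)$.

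\subsection{The normalizing constants are regular}
We call the constants $a_n,b_n$ \emph{regular} if
$$a_{n+1}/a_n\to1\quad\mbox{and}\quad (b_{n+1}-b_n)/a_n\to0 .$$
For $\kappa$ as in \eqref{gev}, let $\kappa^{-1}(v)=\beta+\alpha(v^{-\xi}-1)/\xi$, extended by continuity to $\xi=0$ and to $v\in[0,\infty]$. A rv $T$ with values in $[0,\infty]$ is \emph{admissible for $\kappa$} if
$$P(0<T<\infty)>0,\qquad P(T=0)=0\ \mbox{ when }\xi\le0,\qquad P(T=\infty)=0\ \mbox{ when }\xi\ge0.$$
The last two requirements say that $\kappa^{-1}(G_j/T)$ is finite almost surely.

\head{Theorem 2.1.} Fix $1\le r<s$. The following three conditions are equivalent.
\begin{enumerate}
\item[(A)] The constants are regular, and the df's of $Z_{r,n}$ and $Z_{s,n}$ converge weakly to df's $\Psi_r$ and $\Psi_s$ with $\Psi_r\ne\Psi_s$.
\item[(B)] There are integers $N_n\to\infty$ with $N_{n+1}/N_n\to1$, a function $\kappa$ of the form \eqref{gev} and a rv $T$ admissible for $\kappa$, such that
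\begin{equation}\label{both}
N_np_n(x)\to\kappa(x)\ \mbox{ for all }x,\qquad \nu_n/N_n\wto T .
\end{equation}
\item[(C)] The constants are regular, and there are $\kappa$ of the form \eqref{gev} and an admissible $T$ such that, for every $q$,
$$(Z_{1,n},\dots,Z_{q,n})\wto\big(\kappa^{-1}(G_1/T),\dots,\kappa^{-1}(G_q/T)\big).$$
\end{enumerate}
Under (B), condition (C) holds with the same $\kappa$ and $T$, and $L$ lies in the max-domain of attraction of $e^{-\kappa}$.

\head{Remark 2.1.} The new implication is (A)$\Rightarrow$(B). The implication (B)$\Rightarrow$(C) is the classical direct theorem, with atoms of $T$ at $0$ or $\infty$ allowed. Recall also that $L$ lies in a max-domain of attraction exactly when $F$ does (Nasri-Roudsari, 1996).

\head{Remark 2.2.} Regularity follows from the rest of (A) if $\nu_{n+1}/\nu_n\pto1$. Indeed, $v\mapsto\ov\Gamma_{R_r}(e^v)$ is bounded and Lipschitz. By Lemma 2.1 below, the df's of the $r$th largest $m$-GOS at the sizes $\nu_n$ and $\nu_{n+1}$ therefore differ by $o(1)$ uniformly. The df $\Psi_r$ is non-degenerate, because the first paragraph of the proof of Lemma 2.4 gives $0<\Psi_r(x_0)<1$ at a continuity point. Khinchin's theorem now gives regularity. The same holds under (ii), since only the law of each $\nu_n$ matters and $\nu_n/n$ can be made to converge almost surely.

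\head{Proof of the implications (B)$\Rightarrow$(C)$\Rightarrow$(A):} We begin with the standard gamma approximation.

\head{Lemma 2.1.} For fixed $q$, uniformly in $x_j,y_j\in(-\infty,\infty]$,
$$P\big(Z^*_{j,n}\le x_j,\ Z_{j,n}\le y_j,\ j\le q\big)=P\big(G_j^*\ge\nu_np_n^*(x_j),\ G_j\ge\nu_np_n(y_j),\ j\le q\big)+o(1).$$

\head{Proof.} The ratios $G_i/G_{i+1}$ are independent, with df's $u^{R_i}$ on $(0,1)$, and $\gamma_i=(m+1)R_{n-i+1}$. Hence we may take $X_{n-j+1:n}=L^{-1}(1-G_j/G_{n+1})$, $1\le j\le n$. Up to null sets,
$$\{X_{n-j+1:n}\le z\}=\{G_j\ge G_{n+1}\ov L(z)\},\qquad \{X_{j:n}\ge z\}=\{G_{n+1}-G_{n+1-j}\ge G_{n+1}L(z-)\}.$$
For $n\ge2q$, the vector $(G_{n+1}-G_{n+1-j})_{j\le q}$ has the law of $(G_j^*)_{j\le q}$ and is independent of $(G_j)_{j\le q}$. The logarithms of these $2q$ variables have bounded densities. Replacing the factor $G_{n+1}$ on the right of each inequality by $n$ thus changes the joint probability by at most $P(|\log(G_{n+1}/n)|>\epsilon)+C\epsilon$, for every $\epsilon>0$. Now condition on $\nu_n$, and use $\nu_n\pto\infty$ and the law of large numbers.\fin

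Assume (B). Both $L^{N_n}(a_nx+b_n)$ and $L^{N_n}(a_{n+1}x+b_{n+1})$ tend to $e^{-\kappa(x)}$, so the constants are regular by Khinchin's theorem. Let $n(N)$ be the first $n$ with $N_n\ge N$. Then $N_{n(N)}/N\to1$, and so
\begin{equation}\label{doa}
L^N(a_{n(N)}x+b_{n(N)})\to e^{-\kappa(x)}\qquad(N\to\infty).
\end{equation}
This is the assertion on the domain of attraction.

For $x\in I_\kappa$ we have $\nu_np_n(x)\wto T\kappa(x)$, jointly for finitely many $x$. For $x$ outside the closure of $I_\kappa$ we use the theorems of Gnedenko and Khinchin. If $\xi>0$ and $x<\inf I_\kappa$, they give $a_nx+b_n\to-\infty$, so $\nu_np_n(x)\pto\infty$. If $\xi<0$ and $x>\sup I_\kappa$, they give $p_n(x)=0$ for large $n$. Lemma 2.1 now yields (C).

Finally, under (C) we have $\Psi_s(x)-\Psi_r(x)=P(G_r<T\kappa(x)\le G_s)>0$ for $x\in I_\kappa$. Hence (A) holds.

\head{Proof of the implication (A)$\Rightarrow$(B):} This part needs three lemmas. For a finite nonzero measure $\mu$ on $(0,\infty)$, put
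\begin{equation}\label{uj}
u_j(t)=\int\ov\Gamma_{R_j}(\tau e^{-t})\,\mu(d\tau),\qquad t\in\mathbb R .
\end{equation}
Each $u_j$ is a smooth increasing bijection of $\mathbb R$ onto $(0,\mu((0,\infty)))$, and
\begin{equation}\label{ode}
u_j'(t)=\frac1{\Gamma(R_j)}\int(\tau e^{-t})^{R_j}\exp(-\tau e^{-t})\,\mu(d\tau)=R_j\big(u_{j+1}(t)-u_j(t)\big)>0 .
\end{equation}
Any one $u_j$ determines $\mu$. Indeed, $du_j$ is the convolution of the image of $\mu$ under $\log$ with the law of $-\log G_j$, whose characteristic function $\Gamma(R_j-i\theta)/\Gamma(R_j)$ has no zeros. The next lemma shows that the unparametrized curve traced by $(u_r,u_s)$ determines $\mu$ up to scale.

\head{Lemma 2.2.} Let $u_j$ and $\tilde u_j$ correspond to finite nonzero measures $\mu$ and $\tilde\mu$ on $(0,\infty)$. Suppose that, for some $r<s$,
$$\{(u_r(t),u_s(t)):t\in\mathbb R\}=\{(\tilde u_r(t),\tilde u_s(t)):t\in\mathbb R\}.$$
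Then there is $c\in\mathbb R$ such that $\tilde u_r(t)=u_r(t+c)$ for all $t$. Consequently $\tilde\mu$ is the image of $\mu$ under $\tau\mapsto e^{-c}\tau$.

\head{Proof.} \emph{Step 1: a cyclic system.} The two measures have the same mass, so $\sigma_j=u_j^{-1}\circ\tilde u_j$ is an increasing diffeomorphism of $\mathbb R$. The hypothesis gives $\sigma_s=\sigma_r$. For $r\le j<s$, relation \eqref{ode} gives
$$u_j'(\sigma_j)\sigma_j'=R_j\big(u_{j+1}(\sigma_{j+1})-u_j(\sigma_j)\big)=u_j'(\sigma_j)+R_j\big(u_{j+1}(\sigma_{j+1})-u_{j+1}(\sigma_j)\big).$$
That is,
\begin{equation}\label{cyc}
\sigma_j'=1+\rho_j(\sigma_{j+1}-\sigma_j),\qquad
\rho_j=\frac{R_j}{u_j'(\sigma_j)}\int_0^1u_{j+1}'\big(\sigma_j+v(\sigma_{j+1}-\sigma_j)\big)dv>0 .
\end{equation}
The vector $y(t)=(\sigma_j(t)-t)_{r\le j<s}$ therefore solves $y'=Q(t)y$, where $Q=\mathrm{diag}(\rho_j)(\Pi-\mathrm{Id})$ and $\Pi$ is the cyclic shift matrix. The matrix $Q(t)$ is continuous in $t$ and has zero row sums and nonnegative off-diagonal entries. Hence the forward solution operators are stochastic matrices, and
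$$\Omega(t)=\max_{r\le j\le s}\sigma_j(t)-\min_{r\le j\le s}\sigma_j(t)\quad\mbox{is nonincreasing.}$$
It suffices to prove $\Omega\equiv0$, for then $\sigma_r'=1$.

\emph{Step 2: $\Omega$ is bounded.} We first show that
\begin{equation}\label{trap}
u_s(z')\le u_r(z)\ \mbox{ and }\ u_s(z)\le u_r(z'')\quad\Longrightarrow\quad\Omega(\sigma_r^{-1}(z))\le z''-z'.
\end{equation}
With $t=\sigma_r^{-1}(z)$ and $r\le j\le s$, the two inequalities give
$$u_j(z')\le u_r(z)=\tilde u_r(t)\le\tilde u_j(t)\le\tilde u_s(t)=u_s(z)\le u_j(z'').$$
So $z'\le\sigma_j(t)\le z''$, which proves \eqref{trap}.

Put $f=u_s'$ and $R=R_s$. For $r\le j<s$, the rv $D_j=\log(G_s/G_j)$ is a sum of independent exponential rv's and is independent of $G_s$. Therefore
\begin{equation}\label{conv}
u_j(t)=E\,u_s(t-D_j),\qquad u_j'(t)=E\,f(t-D_j).
\end{equation}
Let $M$ be the df of $D_r$. It is positive on $(0,\infty)$ and has a finite mean. By \eqref{conv}, for $h>0$,
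\begin{equation}\label{flux}
u_r(z+h)-u_s(z)=\int_0^hf(z+v)M(h-v)\,dv-\int_0^\infty f(z-v)\big(1-M(h+v)\big)dv .
\end{equation}
Next, by \eqref{ode},
$$\lambda(t):=R+\frac{f'(t)}{f(t)}=e^{-t}\,\frac{\int\tau^{R+1}\exp(-\tau e^{-t})\,\mu(d\tau)}{\int\tau^{R}\exp(-\tau e^{-t})\,\mu(d\tau)}>0 .$$
The last quotient is nondecreasing in $t$, because its derivative with respect to $e^{-t}$ is minus a variance. Thus
\begin{equation}\label{slow}
f(t+v)\ge e^{-Rv}f(t),\qquad\lambda(t+v)\ge e^{-v}\lambda(t)\qquad(v\ge0).
\end{equation}
By dominated convergence $f(-\infty)=0$. Hence $f$ attains its maximum over $(-\infty,-i]$ at some point $z_i$, and $z_i\to-\infty$. From \eqref{slow},
\begin{equation}\label{rec}
f(t)\le e^{Rv}f(z_i+v)\qquad\mbox{for all }v\ge0\mbox{ and }t\le z_i+v .
\end{equation}
For $z=z_i+v_0$ with $v_0\ge0$, the right side of \eqref{flux} is therefore at least
$$f(z)\Big[\int_0^he^{-Rv}M(h-v)\,dv-e^{Rv_0}\int_h^\infty(1-M(v))\,dv\Big].$$
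The bracket does not depend on $i$ and tends to $1/R$ as $h\to\infty$. Choose $h_1$ that makes it positive for $v_0=0$, and then $h_2$ that makes it positive for $v_0=h_1$. By \eqref{trap}, $\Omega(\sigma_r^{-1}(z_i+h_1))\le h_1+h_2$ for all $i$. These times tend to $-\infty$ and $\Omega$ is nonincreasing, so
$$\Omega\le w_0:=h_1+h_2\quad\mbox{on }\mathbb R .$$
Put $w=2w_0+2$. After passing to a subsequence, $\lambda(z_i+w)$ either tends to infinity or is bounded.

\emph{Step 3: the case $\lambda(z_i+w)\to\infty$.} By \eqref{slow}, there are $\lambda_i\to\infty$ with $f'/f\ge\lambda_i$ on $[z_i+w,z_i+w+2]$. Fix $h\in(0,1)$, and let $z$ be $z_i+w$ or $z_i+w+h$. By \eqref{rec}, the right side of \eqref{flux} is at least
$$f(z)\Big[\int_0^he^{\lambda_iv}M(h-v)\,dv-e^{R(w+1)}ED_r\Big],$$
which is positive for large $i$. Then \eqref{trap} gives $\Omega(\sigma_r^{-1}(z_i+w+h))\le2h$. As before, $\Omega\le2h$ on $\mathbb R$. Since $h$ is arbitrary, $\Omega\equiv0$.

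\emph{Step 4: the case of bounded $\lambda(z_i+w)$.} The constants in this step do not depend on $i$. By \eqref{slow}, $\lambda$ is bounded on $[z_i,z_i+w]$ uniformly in $i$. Hence $f\le C_1f(z_i)$ on $(-\infty,z_i+w]$, while $f\ge e^{-Rw}f(z_i)$ on $[z_i,z_i+w]$. With $D_s=0$, relation \eqref{conv} gives
$$P(D_j\le1)\,e^{-Rw}f(z_i)\le u_j'(z)\le C_1f(z_i),\qquad z\in[z_i+1,z_i+w],\quad r\le j\le s .$$
Let $J_i=\sigma_r^{-1}([z_i+w_0+1,z_i+w_0+2])$. Since $\Omega\le w_0$, all the $\sigma_j(t)$ lie in $[z_i+1,z_i+w]$ when $t\in J_i$. By \eqref{cyc}, there is $C$ with $1/C\le\rho_j\le C$ on $J_i$. In particular $\sigma_r'\le1+Cw_0$ there, so $J_i$ contains an interval of length $\delta=1/(1+Cw_0)$.

We now use Doeblin's contraction argument. On this interval, $Q+C\,\mathrm{Id}\ge\Pi/C$ entrywise. Expanding in iterated integrals, we see that the solution operator across the interval is entrywise at least $e^{-C\delta}\exp(\delta\Pi/C)$. All entries of the last matrix exceed some $\epsilon\in(0,1)$. So $\Omega$ is multiplied by at most $1-\epsilon$ across each $J_i$. Infinitely many disjoint $J_i$ lie to the left of any given $t$. Hence $\Omega(t)\le(1-\epsilon)^Nw_0$ for every $N$, and $\Omega\equiv0$.\fin

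The next lemma supplies subsequential limits and shows that they have no jumps. Without this, only a part of the curve in Lemma 2.2 could be read from the limit df's.

\head{Lemma 2.3.} Suppose that, for some $j$, the df of $Z_{j,n}$ converges weakly to a df $\Psi_j$. Let $x_0$ be a continuity point of $\Psi_j$ such that, for some $K>1$ and $\epsilon>0$,
\begin{equation}\label{anchor}
P\big(1/K\le\nu_np_n(x_0)\le K\big)\ge\epsilon\quad\mbox{for all large }n .
\end{equation}
Assume that the constants are regular or that $\Psi_j$ is continuous. Then $p_n(x_0)$ is eventually positive and tends to $0$, and every subsequence has a further subsequence along which
\begin{equation}\label{sub}
\kappa_n:=p_n/p_n(x_0)\to\kappa\ \mbox{ pointwise},\qquad\nu_np_n(x_0)\wto T,
\end{equation}
with $\kappa\in\mathcal K$ and $P(0<T<\infty)>0$. If the constants are regular, then also $p_{n+1}(x_0)/p_n(x_0)\to1$.

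\head{Proof.} The first assertion follows from \eqref{anchor} and $\nu_n\pto\infty$. Helly's theorem gives subsequences with \eqref{sub}, where $\kappa:\mathbb R\to[0,\infty]$ is nonincreasing and $\kappa(x_0)=1$. By \eqref{anchor}, $P(1/K\le T\le K)\ge\epsilon$. The function
$$\omega(u,v)=\epsilon\min_{1/K\le\tau\le K}\big[\Gamma_{R_j}(\tau u)-\Gamma_{R_j}(\tau v)\big]$$
is continuous on $[0,\infty]^2$ and positive for $u>v$. For continuity points $x<y$ of $\Psi_j$, Lemma 2.1 and \eqref{anchor} give
$$\Psi_j(y)-\Psi_j(x)\ge\omega(\kappa(x),\kappa(y)),\qquad\Psi_j(x)\ge\omega(\infty,\kappa(x)),\qquad1-\Psi_j(y)\ge\omega(\kappa(y),0).$$
So every subsequential limit $\kappa$ has $\kappa(-\infty)=\infty$ and $\kappa(\infty)=0$, and is continuous wherever $\Psi_j$ is, in particular at $x_0$. This settles the case of continuous $\Psi_j$.

Now let the constants be regular. Then $p_{n+1}(x_0)/p_n(x_0)=\kappa_n(x_n)$, where $x_n=(a_{n+1}x_0+b_{n+1}-b_n)/a_n\to x_0$. The $\kappa_n$ are monotone, and all their subsequential limits are continuous at $x_0$ with value $1$. Hence this ratio tends to $1$.

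Suppose that a subsequential limit $\kappa$ has a jump, say $\kappa(x'+)<v<\kappa(x'-)$. The sequence $p_n(x_0)$ tends to $0$ and its consecutive ratios tend to $1$. So we can choose $n'=n'(n)\to\infty$ with $p_{n'}(x_0)/p_n(x_0)\to v$. Thin the subsequence so that $\kappa_{n'}\to\hat\kappa$ as well. For the df's $F_n=L^{1/p_{n'}(x_0)}$ we then have
$$F_n(a_nx+b_n)\to e^{-\kappa(x)/v},\qquad F_n(a_{n'}x+b_{n'})\to e^{-\hat\kappa(x)} .$$
The right-continuous versions of both limits are df's. They are non-degenerate, as they take values in $(0,1)$ near $x_0$. By Khinchin's theorem, $\hat\kappa(x)=\kappa(Ax+B)/v$ outside a countable set. Because $\kappa$ jumps over $v$, the function $\hat\kappa$ is bounded away from $1$ outside a countable set. But $\hat\kappa$ is continuous at $x_0$ with value $1$. This contradiction shows that $\kappa\in\mathcal K$.\fin

\head{Lemma 2.4.} Let $r<s$, and let the df's of $Z_{r,n}$ and $Z_{s,n}$ converge weakly to df's $\Psi_r$ and $\Psi_s$. Put $\Delta=\Psi_s-\Psi_r$, and let $x_0$ be a continuity point of both df's with $\Delta(x_0)>0$. Assume that the constants are regular or that both df's are continuous. Then \eqref{anchor} holds, and \eqref{sub} holds along the whole sequence, with $\kappa\in\mathcal K$ and $P(0<T<\infty)>0$. Moreover, $I_\kappa$ is the largest open interval containing $x_0$ on which $\Delta$ is positive and continuous, and
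\begin{gather}
\Psi_j(x)=E\,\ov\Gamma_{R_j}(T\kappa(x)),\qquad x\in I_\kappa,\quad j=r,s,\label{mix}\\
P(T=0)=\lim_{x\downarrow\inf I_\kappa}\Psi_r(x),\qquad P(T=\infty)=1-\lim_{x\uparrow\sup I_\kappa}\Psi_r(x).\label{ends}
\end{gather}

\head{Proof.} By Lemma 2.1, $E(\Gamma_{R_r}-\Gamma_{R_s})(\nu_np_n(x_0))\to\Delta(x_0)>0$. The function $\Gamma_{R_r}-\Gamma_{R_s}$ is at most $1$ and tends to $0$ at $0$ and at $\infty$. Hence \eqref{anchor} holds. In particular, $0<\epsilon\,\ov\Gamma_{R_r}(K)\le\Psi_r(x_0)<1$.

Take a subsequential limit $(\kappa,T)$ from Lemma 2.3. Lemma 2.1 gives \eqref{mix} at the continuity points of $\Psi_j$ in $I_\kappa$. It then holds on all of $I_\kappa$, because its right side is continuous. Letting $x$ tend to the ends of $I_\kappa$ gives \eqref{ends}. Let $\mu$ be the restriction of the law of $T$ to $(0,\infty)$. In the notation \eqref{uj},
\begin{equation}\label{curve}
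\Psi_j(x)-P(T=0)=u_j(-\log\kappa(x)),\qquad x\in I_\kappa,\quad j=r,s .
\end{equation}
So $\Delta$ is positive and continuous on $I_\kappa$ and tends to $0$ at both ends. This proves the description of $I_\kappa$.

It follows that $I_\kappa$, $P(T=0)$ and $P(T=\infty)$ do not depend on the subsequence. Since $-\log\kappa$ maps $I_\kappa$ onto $\mathbb R$, relation \eqref{curve} shows that the curve traced by $(u_r,u_s)$ does not depend on it either. Let $(\tilde\kappa,\tilde T)$ be a second subsequential limit. By Lemma 2.2, $\tilde u_r(t)=u_r(t+c)$. At $x=x_0$, relation \eqref{curve} gives $\tilde u_r(0)=u_r(0)$, so $c=0$. Thus $\tilde T$ and $T$ have the same law. By \eqref{curve}, $\tilde\kappa=\kappa$ on $I_\kappa$, and hence everywhere. All subsequential limits coincide, so the whole sequence converges.\fin

We can now finish the proof. Assume (A). Since $\Psi_r\le\Psi_s$ and the two df's differ, there is a common continuity point $x_0$ with $\Delta(x_0)>0$. For large $n$ put $N_n=\lceil1/p_n(x_0)\rceil$. Lemmas 2.3 and 2.4 give $N_n\to\infty$, $N_{n+1}/N_n\to1$ and \eqref{both}, with $\kappa\in\mathcal K$ and $P(0<T<\infty)>0$. The derivation of \eqref{doa} used only these facts, so $\kappa$ has the form \eqref{gev} by Gnedenko's theorem. If $\xi\le0$, then $\inf I_\kappa=-\infty$, and \eqref{ends} gives $P(T=0)=0$. If $\xi\ge0$, then $\sup I_\kappa=\infty$, and $P(T=\infty)=0$. Hence $T$ is admissible, and Theorem 2.1 is proved.\fin

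We turn to the (l-l) and (l-u) cases.

\head{Theorem 2.2.} Theorem 2.1 remains true when $Z_{j,n}$, $(a_n,b_n)$, $p_n$, $L$ and $G_j$ are replaced by $Z^*_{j,n}$, $(c_n,d_n)$, $p_n^*$, $L^*$ and $G_j^*$.

\head{Theorem 2.3.} Let $r,s\ge1$, and let both $(a_n,b_n)$ and $(c_n,d_n)$ be regular. The following two conditions are equivalent.
\begin{enumerate}
\item[(A$'$)] The df of $(Z^*_{r,n},Z_{s,n})$ converges weakly to a df $\Psi(x,y)$ which is not identically the minimum of its two marginals.
\item[(B$'$)] There are integers $N_n\to\infty$ with $N_{n+1}/N_n\to1$, functions $\kappa^*,\kappa$ of the form \eqref{gev} and a rv $T$ admissible for both, such that $N_np_n^*\to\kappa^*$ and $N_np_n\to\kappa$ pointwise, and $\nu_n/N_n\wto T$.
\end{enumerate}
In that case $\Psi$ is the df of $\big((\kappa^*)^{-1}(G_r^*/T),\kappa^{-1}(G_s/T)\big)$. In particular,
\begin{equation}\label{lu}
\Psi(x,y)=E\big[\ov\Gamma_r(T\kappa^*(x))\,\ov\Gamma_{R_s}(T\kappa(y))\big],\qquad x\in I_{\kappa^*},\quad y\in I_\kappa .
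\end{equation}

\head{Remark 2.3.} The limit \eqref{lu} is a mixture of products, since the two extremes share one sample size. It should replace the product of mixtures printed in Theorem 2.3 of Abd Elgawad et al. (2017). When $0<T<\infty$, its copula is of the Liouville type (McNeil and Ne\v{s}lehov\'a, 2010). For $r=R_s=1$ it is Archimedean, and the uniqueness step below reduces to the known uniqueness of the generator up to scale.

\head{Proof of Theorem 2.2.} The proof of Theorem 2.1 used the $m$-GOS only through Lemma 2.1, and it is valid for every df $L$ and every $\ell>0$. The lower extremes satisfy the same approximation with the df $L^*$, the constants $(c_n,-d_n)$ and $\ell=1$.\fin

\head{Proof of Theorem 2.3.} Under (B$'$), the stated limit follows from Lemma 2.1 as in the proof of (B)$\Rightarrow$(C). Since $P(0<T<\infty)>0$, the value \eqref{lu} is strictly less than both marginals, so (A$'$) holds.

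Assume (A$'$), let $(V,U)$ have df $\Psi$, and write $R=R_s$. By right-continuity, there are continuity points $x_0,y_0$ of the marginals at which $\Psi(x_0,y_0)$ is less than both marginals. Thus $P(V\le x_0,U>y_0)$ and $P(V>x_0,U\le y_0)$ are positive. Put $\pi_n^*=p_n^*(x_0)$ and $\pi_n=p_n(y_0)$. By Lemma 2.1, there are $K$ and $\epsilon>0$ such that, for large $n$, each of the events
$$\{\nu_n\pi_n^*\le K,\ \nu_n\pi_n\ge1/K\},\qquad\{\nu_n\pi_n^*\ge1/K,\ \nu_n\pi_n\le K\}$$
has probability at least $\epsilon$. Hence $\pi_n,\pi_n^*>0$ and $K^{-2}\le\pi_n^*/\pi_n\le K^2$. It follows that \eqref{anchor} holds in both tails, with $K^3$ in place of $K$.

Apply Lemma 2.3 to both tails. We get $\pi_n\to0$ and $\pi_{n+1}/\pi_n\to1$, and every subsequence has a further one along which
$$\nu_n\pi_n\wto T,\qquad p_n/\pi_n\to\kappa\in\mathcal K,\qquad p_n^*/\pi_n\to\kappa^*\in\mathcal K .$$
Here $P(0<T<\infty)>0$, $\kappa(y_0)=1$ and $x_0\in I_{\kappa^*}$. Lemma 2.1 gives \eqref{lu}, as well as the formulas with a single factor for the two marginals on $I_{\kappa^*}$ and $I_\kappa$. By these formulas, the function
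$$y\mapsto\min\{P(V\le x_0,U>y),\ P(V>x_0,U\le y)\}$$
is positive and continuous on $I_\kappa$ and tends to $0$ at both ends. So $I_\kappa$ does not depend on the subsequence, and by symmetry neither does $I_{\kappa^*}$. As in \eqref{ends}, the df of $U$ then determines $P(T=0)$ and $P(T=\infty)$.

Let $(\tilde T,\tilde\kappa,\tilde\kappa^*)$ be a second subsequential limit. Let $\mu$ and $\tilde\mu$ be the restrictions of the laws of $T$ and $\tilde T$ to $(0,\infty)$. They have the same mass, so the equations
\begin{equation}\label{phipsi}
\int\ov\Gamma_r(\tau u)\,\tilde\mu(d\tau)=\int\ov\Gamma_r(\tau\phi(u))\,\mu(d\tau),\qquad
\int\ov\Gamma_R(\tau v)\,\tilde\mu(d\tau)=\int\ov\Gamma_R(\tau\psi(v))\,\mu(d\tau)
\end{equation}
define increasing diffeomorphisms $\phi,\psi$ of $(0,\infty)$. The marginal formulas give $\kappa^*=\phi\circ\tilde\kappa^*$ on $I_{\kappa^*}$ and $\kappa=\psi\circ\tilde\kappa$ on $I_\kappa$. In particular $\psi(1)=1$. By \eqref{lu}, for all $u,v>0$,
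$$\int\ov\Gamma_r(\tau u)\ov\Gamma_R(\tau v)\,\tilde\mu(d\tau)=\int\ov\Gamma_r(\tau\phi(u))\ov\Gamma_R(\tau\psi(v))\,\mu(d\tau).$$
Let $\tau_0\ge0$ be the infimum of the support of $\mu$, put $g(t)=\log\int\tau^{r+R}e^{-(\tau-\tau_0)t}\mu(d\tau)$, and define $\tilde g$ from $\tilde\mu$ in the same way. Differentiating the last identity in $u$ and $v$ and taking logarithms, we obtain
\begin{equation}\label{fe}
\tilde g(u+v)=g(\phi(u)+\psi(v))+e_1(u)+e_2(v)
\end{equation}
for some functions $e_1,e_2$.

The number $-g'(t)$ is the mean of $\tau-\tau_0$ under the probability measure proportional to $\tau^{r+R}e^{-\tau t}\mu(d\tau)$. It tends to $0$ as $t\to\infty$, and so does $\tilde g'(t)$. Subtract \eqref{fe} at two values of $u$ and let $v\to\infty$. This shows that $e_1$ is constant, and likewise $e_2$ is constant. There are now two cases.
\begin{enumerate}
\item If $\mu$ is not a point mass, then $g'<0$. Comparing the two partial derivatives of \eqref{fe} gives $\phi'(u)=\psi'(v)$ for all $u,v$.
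\item If $\mu$ is a point mass, then $g$ is constant. So $\tilde g$ is constant and $\tilde\mu$ is a point mass. By \eqref{phipsi}, $\phi$ and $\psi$ are the same linear function.
\end{enumerate}
Since $\phi(0+)=\psi(0+)=0$ and $\psi(1)=1$, both maps are the identity in either case. Hence $\tilde\kappa=\kappa$, $\tilde\kappa^*=\kappa^*$ and, by \eqref{phipsi}, $\tilde\mu=\mu$. So the whole sequences converge. With $N_n=\lceil1/\pi_n\rceil$, the last paragraph of the proof of Theorem 2.1 applies to each tail and gives (B$'$).\fin

\subsection{The normalizing constants are not restricted}
Without regularity, the sample size may have several widely separated scales, each contributing its own part of the limit. Two continuous marginal limits still determine the whole joint limit. As in Theorem 2.2, the results of this subsection hold for the lower extremes too.

\head{Theorem 2.4.} Let $a_n>0$ and $b_n$ be arbitrary, and let $r<s$. Suppose that the df's of $Z_{r,n}$ and $Z_{s,n}$ converge to continuous df's $\Psi_r$ and $\Psi_s$. Let $I_1,I_2,\dots$ be the components, if any, of the open set $O=\{\Psi_r<\Psi_s\}$.
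\begin{enumerate}
\item[(a)] For each $i$ there are integers $N_{n,i}\to\infty$, a function $\kappa_{(i)}\in\mathcal K$ with $I_{\kappa_{(i)}}=I_i$, and a rv $T_i$ in $[0,\infty]$ with $P(0<T_i<\infty)>0$, such that $N_{n,i}\,p_n\to\kappa_{(i)}$ pointwise and $\nu_n/N_{n,i}\wto T_i$.
\item[(b)] For every $q$, the vector $(Z_{1,n},\dots,Z_{q,n})$ converges in distribution. With $x=\min_jx_j$,
$$P(Z_{j,n}\le x_j,\ j\le q)\to\begin{cases}P\big(G_j\ge T_i\kappa_{(i)}(x_j)\mbox{ for all $j$ with }x_j\in I_i\big),&x\in I_i,\\ \Psi_r(x),&x\notin O.\end{cases}$$
\end{enumerate}

The next theorem describes the case that (A) leaves out. Together with Theorem 2.1, it accounts for every convergent (u-u) pair under regular constants.

\head{Theorem 2.5.} Let $a_n>0$ and $b_n$ be arbitrary, let $r<s$, and let $\Psi$ be a df. The df's of $Z_{r,n}$ and $Z_{s,n}$ both converge weakly to $\Psi$ if and only if
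\begin{equation}\label{diag}
P(\nu_np_n(x)\le c)\to\Psi(x)\quad\mbox{for every $c>0$ and every continuity point $x$ of $\Psi$.}
\end{equation}
In that case $(Z_{1,n},\dots,Z_{q,n})\wto(S,\dots,S)$ for every $q$, where $S$ has df $\Psi$.

\head{Proof of Theorems 2.4 and 2.5.} Suppose that, at some point $x$, both $P(Z_{r,n}\le x)$ and $P(Z_{s,n}\le x)$ tend to the same number $p$. Then $E(\Gamma_{R_r}-\Gamma_{R_s})(\nu_np_n(x))\to0$. The integrand is positive and continuous on $(0,\infty)$, so $P(1/K\le\nu_np_n(x)\le K)\to0$ for every $K$. Hence any two of the events $\{G_j\ge\nu_np_n(x)\}$, $j\ge1$, and $\{\nu_np_n(x)\le c\}$, $c>0$, differ by an event of probability $o(1)$. The probability of each tends to $p$. If $x=\min_jx_j=x_{j_0}$, then
$$\bigcap_{j\le q}\{G_j\ge\nu_np_n(x)\}\subset\bigcap_{j\le q}\{G_j\ge\nu_np_n(x_j)\}\subset\{G_{j_0}\ge\nu_np_n(x)\},$$
and Lemma 2.1 gives $P(Z_{j,n}\le x_j,\ j\le q)\to p$. This proves the necessity of \eqref{diag}, the last assertion of Theorem 2.5, and the case $x\notin O$ of Theorem 2.4(b). The sufficiency of \eqref{diag} follows from Lemma 2.1 by conditioning on $G_j$ and using dominated convergence.

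Theorem 2.4(a) is Lemma 2.4, applied at any point of $I_i$. For (b), let $x=x_{j_0}\in I_i$. If $x_j\notin I_i$, then $x_j\ge\sup I_i$ and $p_n(x_j)/p_n(x)\to0$. Therefore
$$P\big(G_{j_0}\ge\nu_np_n(x),\ G_j<\nu_np_n(x_j)\big)\le P\big(G_j/G_{j_0}<p_n(x_j)/p_n(x)\big)\to0 .$$
Such coordinates may thus be dropped, and (a) and Lemma 2.1 give the stated limit.

It remains to check that each $Z_{j,n}$ is tight. By Lemma 2.1, for every $c>0$,
$$P(Z_{j,n}>x)\le\Gamma_{R_j}(c)+\frac{P(Z_{r,n}>x)}{\Gamma_{R_r}(c)}+o(1),\qquad
P(Z_{j,n}\le x)\le\ov\Gamma_{R_j}(c)+\frac{P(Z_{r,n}\le x)}{\ov\Gamma_{R_r}(c)}+o(1).$$
Take $c$ small and $x\to\infty$ in the first bound, and $c$ large and $x\to-\infty$ in the second.\fin

\head{Corollary 2.1.} Let $a_n>0$ and $b_n$ be arbitrary, let $\kappa_0\in\mathcal K$, and let $H$ be a df with $H(0)=0$. Suppose that, for two distinct ranks $j=r,s$ and all $x$,
$$P(Z_{j,n}\le x)\to\int_0^\infty\ov\Gamma_{R_j}(z\kappa_0(x))\,dH(z).$$
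Then there are integers $N_n\to\infty$ such that $N_np_n\to\kappa_0$ pointwise and the df of $\nu_n/N_n$ converges weakly to $H$. One may take $N_n=n$ if (ii) holds with this $H$, or if $np_n(x)\to\kappa_0(x)$ at a single point $x\in I_{\kappa_0}$.

\head{Proof.} The two limits are continuous, and $O=I_{\kappa_0}$. Take $N_n$, $\kappa$ and $T$ from Theorem 2.4(a). By \eqref{ends}, $T$ has no mass at $0$ or $\infty$. By \eqref{curve} and Lemma 2.2, $T/c$ has df $H$ for some $c>0$. Then \eqref{mix} gives $c\kappa=\kappa_0$. Replace $N_n$ by $\lceil cN_n\rceil$. Each of the two additional conditions now forces $N_n/n\to1$.\fin

\head{Remark 2.4.} Condition (i) amounts to $np_n\to\kappa_0$, with $\kappa_0$ of the form \eqref{gev}. So the two marginals of (iii) already give (i) and (ii) up to the choice of $N_n$, and either (i) or (ii) serves only to fix that choice. The freedom in $N_n$ is unavoidable, since replacing $(\nu_n,a_n,b_n)$ by $(\nu_{2n},a_{2n},b_{2n})$ preserves (iii).

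Our standing assumption $\nu_n\pto\infty$ follows from (ii). When $\nu_n\ge s$, it also follows from (i) and (iii). Indeed, for $x\in I_{\kappa_0}$ we have $p_n(x)\to0$, so $\limsup_nP(\nu_n\le K)\le\Psi_r(x)$ for every $K$, and $\Psi_r(x)$ can be made arbitrarily small. Thus Corollary 2.1 and (B)$\Rightarrow$(C) contain Theorem 2.1 of Abd Elgawad et al. (2017). Here the mixing variable $z$ multiplies their $\kappa_i^{m+1}$, as it does in their proof.

\section{Illustrative examples}
The first example applies the converse to a familiar sample size. The other three show that no part of (A) can be omitted. In those three we take ordinary order statistics, so that $L=F$.

\head{Example 3.1 (geometric sample size).} If $\nu_n$ is geometric with mean $n$, then $H(z)=1-e^{-z}$. Under (i), the limit df's satisfy $1-\Psi_j=(1+1/\kappa_0)^{-R_j}$. Conversely, let $F$ and $\nu_n$ be unknown, and suppose that $Z_{r,n}$ and $Z_{s,n}$, $r<s$, have continuous limit df's with
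$$(1-\Psi_r)^{1/R_r}=(1-\Psi_s)^{1/R_s}.$$
Call this function $\chi$, and apply Corollary 2.1 with $\kappa_0=\chi/(1-\chi)$. It follows that $\nu_n/N_n$ is asymptotically standard exponential for suitable $N_n$.

\head{Example 3.2 (one marginal limit).} Let $\nu_n=Y_1+\dots+Y_n$, where the $Y_i$ are independent with $P(Y_i=4^j)=2^{-j}$, $j\ge1$. Let $\varphi$ be their probability generating function, and put $F(z)=\varphi^{-1}(e^{-1/z})$ for $z>0$. With the regular constants $a_n=n$, $b_n=0$,
$$P(Z_{1,n}\le x)=\varphi(F(nx))^n=e^{-1/x},\qquad x>0 .$$
As $u\downarrow0$ we have $1-\varphi(e^{-u})=\sum_j2^{-j}(1-e^{-4^ju})\asymp u^{1/2}$. Hence $1-F(z)\asymp z^{-2}$. Also, the limit points of $Ee^{-u\nu_n/n^2}$ lie between $e^{-C\sqrt u}$ and $e^{-c\sqrt u}$ for some $C,c>0$, so $\log(\nu_n/n^2)$ is tight.

Yet $F$ lies in no max-domain of attraction. Otherwise $1-F$ would be regularly varying of index $-2$, and $1-\varphi(e^{-u})$ would be regularly varying of index $1/2$ at $0$. By Karamata's Tauberian theorem, $P(Y_1>t)$ would be regularly varying. This is impossible, because it drops by a factor $2$ at each $t=4^j$.

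It follows that no $Z_{s,n}$ with $s\ge2$ converges in distribution. Theorem 2.1 excludes a limit other than $e^{-1/x}$. Theorem 2.5 excludes that limit too, because $\log(\nu_np_n(1))$ is tight.

\head{Example 3.3 (two equal limits).} Let $F(z)=1-e^{-z-\sin z}$, $z\ge0$, which is von Mises' example of a df in no max-domain of attraction. For an arbitrary real rv $S$, independent of the sample, put
$$\nu_n=\lceil\exp(n^{1/2}+n^{1/4}S)\rceil,\qquad a_n=n^{1/4},\qquad b_n=n^{1/2}.$$
The constants are regular, and $\log(\nu_np_n(x))=n^{1/4}(S-x)+O(1)$ almost surely. By Theorem 2.5, $Z_{j,n}\wto S$ for every $j$. So every df occurs as a common limit for this parent.

\head{Example 3.4 (irregular constants).} Let $h_n(x)=\sqrt{x^2+n^{-2}}-x$. The intervals $[n^2-n,n^2+n]$, $n\ge1$, tile $[0,\infty)$. Define
$$1-F(n^2+x)=\epsilon_nh_n(x),\qquad|x|\le n,$$
where $\epsilon_1h_1(-1)=1$ and $\epsilon_{n+1}h_{n+1}(-n-1)=\epsilon_nh_n(n)$. Then $\epsilon_n\to0$ and $F$ is a continuous df. Take $a_n=1$ and $b_n=n^2$, and let $\nu_n$ equal $\lceil1/(2\epsilon_n)\rceil$ or $\lceil2n^2/\epsilon_n\rceil$, each with probability $1/2$.

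At the first value, $\nu_np_n(x)\to\max(-x,0)$. At the second, the limit is $1/x$ for $x>0$ and $\infty$ for $x\le0$. By Lemma 2.1, $(Z_{j,n})_{j\le q}$ converges to the equal mixture of the laws of $(-G_j)_{j\le q}$ and $(1/G_j)_{j\le q}$. The marginal limits are continuous and distinct, and $O=\mathbb R\setminus\{0\}$ has two components. For a limit of the form in (C), the set $O$ is the single interval $I_\kappa$. Hence Theorem 2.1 fails without regularity, and Theorem 2.4 does need more than one scale.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abd Elgawad, M. A., Elsawah, A. M., Qin, H. and Yan, T. (2017). Asymptotic generalized bivariate extreme with random index. arXiv:1701.04682.
\item Barakat, H. M. (1997). Asymptotic properties of bivariate random extremes. \emph{J. Statist. Plann. Inference} 61, 203--217.
\item Barakat, H. M., Nigm, E. M. and Abd Elgawad, M. A. (2014). Limit theory for bivariate extreme generalized order statistics and dual generalized order statistics. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 11, 331--340.
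\item Barndorff-Nielsen, O. (1964). On the limit distribution of the maximum of a random number of independent random variables. \emph{Acta Math. Acad. Sci. Hungar.} 15, 399--403.
\item Buhai, I. S. (2026). The geometry of heterogeneous extremes: optimal transport and entropic design. arXiv:2603.21407.
\item Cramer, E. and Kamps, U. (2003). Marginal distributions of sequential and generalized order statistics. \emph{Metrika} 58, 293--310.
\item Galambos, J. (1987). \emph{The Asymptotic Theory of Extreme Order Statistics}, 2nd ed. Krieger, Malabar.
\item Hashorva, E., Padoan, S. A. and Rizzelli, S. (2021). Multivariate extremes over a random number of observations. \emph{Scand. J. Statist.} 48, 845--880.
\item Kamps, U. (1995). \emph{A Concept of Generalized Order Statistics}. Teubner, Stuttgart.
\item McNeil, A. J. and Ne\v{s}lehov\'a, J. (2010). From Archimedean to Liouville copulas. \emph{J. Multivariate Anal.} 101, 1772--1790.
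\item Nasri-Roudsari, D. (1996). Extreme value theory of generalized order statistics. \emph{J. Statist. Plann. Inference} 55, 281--297.
\item Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, New York.
\item Silvestrov, D. S. and Teugels, J. L. (1998). Limit theorems for extremes with random sample size. \emph{Adv. Appl. Probab.} 30, 777--806.
\item Song, U. (2004). Nonparametric estimation of an eBay auction model with an unknown number of bidders. Working paper, University of British Columbia.
\end{list}
\end{document}
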